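# The Exact Free Energy of Sparse Minimum Bisection up to Linear Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sparse Minimum Bisection Problem (sMBP) asks for two disjoint sets of $d$ vertices, in a randomly weighted complete graph on $n$ vertices, with the lightest cut between them. Buhmann, Dumazert, Gronskiy and Szpankowski showed that its free energy agrees to leading order with that of the Random Energy Model (REM) when $\log n\ll d\ll n^{2/7}/\sqrt{\log n}$. We determine the free energy for all $\log n\ll d\le\rho_0n$, on both sides of the glass transition. Here $\rho_0>0$ depends only on an upper bound for the rescaled inverse temperature. The answer is a minimum over five real parameters, and for linear $d$ it is no longer the REM formula. For Gaussian weights we also find the limiting law of the overlap, which has exactly one step of replica symmetry breaking in the glass phase. The covariance of the model is not convex, and the proof does not use the Parisi formula.

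*Keywords:* Free energy, Minimum Bisection, Random energy model, Replica symmetry breaking, Non-convex spin glass, Posterior agreement

## 1. Introduction

### 1.1. Overview

When the input of an optimization problem is noisy, one can sample a solution from a Gibbs distribution instead of returning the minimizer. Buhmann (2010) proposed to choose the temperature by maximizing the agreement between the Gibbs distributions of two noisy copies of the input. The expected logarithm of this agreement is a linear combination of free energies.

Buhmann et al. (2018) computed these free energies for very sparse bisections, and found that the costs behave like the independent energies of the REM (Derrida, 1981). Once a solution occupies a positive fraction of the graph, correlations matter at leading order. Two typical solutions share a positive fraction of their edges, and each good solution has exponentially many good neighbors. We account for both effects exactly.

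### 1.2. Notation and setting

Let $\mathcal C$ be the set of labelings $c\in\{0,1,2\}^n$ with exactly $d$ labels 1 and $d$ labels 2. Given edge weights $W_{ij}=W_{ji}$ with mean $\mu$ and variance $\sigma^2>0$, the cost and the centered free energy are
$$R(c)=\sum_{c_i=1,\ c_j=2}W_{ij},\qquad F=\mathbb E\log\sum_{c\in\mathcal C}e^{-\beta R(c)}+\beta\mu d^2 .$$
We write
$$\rho=d/n,\quad L=\log(1/\rho),\quad m=|\mathcal C|,\quad \ell=\log m=2dL+O(d),\quad \tau=\beta^2\sigma^2d .$$
The usual scaling $\beta=\widehat\beta\sqrt{\ell}/d$ means $\tau=2b^2\ell/d$ with $b=\widehat\beta\sigma/\sqrt2$. So bounded $\widehat\beta$ corresponds to $\tau=O(L)$.

The *overlap* of two solutions is the $2\times2$ matrix $M_{jk}=d^{-1}\#\{i:c_i=j,\ c_i'=k\}$. The two solutions share $d^2\xi(M)$ edges, where
$$\xi(M)=M_{11}M_{22}+M_{12}M_{21}.$$
We use the metric $k(c,c')=d(2-M_{11}-M_{22})$. Since $M_{12}\le1-M_{11}$ and $M_{21}\le1-M_{22}$,
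$$d(M_{12}+M_{21})\le k,\qquad k-\frac{k^2}{2d}\le d(1-\xi(M))\le k.\tag{1}$$
The solution $\bar c$ is $c$ with labels 1 and 2 exchanged, and $\bar M$ is $M$ with its columns exchanged. Matrices carry the Frobenius product and norm.

### 1.3. Computing the free energy

The closest well-studied problem is that of the largest average submatrix. For sublinear sizes its leading order is that of the REM. See Bhamidi et al. (2017), who raise the linear case as an open question, and El Cheairi and Gamarnik (2022). For linear sizes, Stojnic (2026) gives upper bounds on the optimum.

For *principal* submatrices the covariance is convex, and Gamarnik et al. (2021) give an infinite-dimensional formula of Parisi type. For that model, Erba et al. (2024) predict by the replica method a phase with one step of replica symmetry breaking (1RSB).

The form $\xi$ of the sMBP is indefinite, so the remainder in the interpolation of Guerra (2003) has no sign. For non-convex models, Mourrat (2021) proves a one-sided bound, and Chen et al. (2025) identify the limit for multi-species models with centered Ising spins. We know of no earlier determination of the low-temperature free energy of the sMBP at small positive density.

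### 1.4. Contributions and structure of this paper

We prove (i) a finite-dimensional formula for the free energy that holds up to linear $d$, and (ii) the 1RSB law of the overlap. The results are stated in Section 2 and proved in Sections 3 and 4. Section 5 lists what remains open, and Appendix A treats non-Gaussian weights.

Several ingredients come from earlier work. Clustering by an overlap gap goes back to Talagrand (2000), and summing powers of cluster weights to Monasson (1995). We use Guerra's interpolation together with the quadratic coupling of Guerra and Toninelli (2002) and Latała (see Talagrand, 2011, Section 1.4). The continuity argument is in the spirit of Talagrand (2006). The additional steps are an entropy bound that replaces convexity (Lemma 9) and an estimate showing that independent samples avoid each other's clusters (Lemma 11).

## 2. Main Results

### 2.1. The setting and the REM formula

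**Common Theorem Setting.** *We let $n\to\infty$ with $d\gg\log n$. The weights are i.i.d. with a fixed law, mean $\mu$ and variance $\sigma^2$, and $\mathbb Ee^{-tW}<\infty$ for some $t>0$.*

Buhmann et al. (2018) state independence only within a solution, but their variance computation also uses it across two solutions. Their result is the following.

**Theorem 1** (Buhmann et al., 2018). *If $d\ll n^{2/7}/\sqrt{\log n}$ and $b$ is fixed, then $F/\ell$ tends to $1+b^2$ for $b<1$ and to $2b$ for $b\ge1$.*

### 2.2. Free energy, overlaps and posterior agreement

For $q=(q_0,q_1,r)$ put
$$Q_0=\begin{pmatrix}q_0&q_0\\q_0&q_0\end{pmatrix},\qquad Q_1=\begin{pmatrix}q_1&r\\r&q_1\end{pmatrix}.$$
Let $y^0\sim\mathcal N(0,\tau Q_0)$ and $y^1\sim\mathcal N(0,\tau(Q_1-Q_0))$ be independent vectors in $\mathbb R^2$, with expectations $\mathbb E_0$ and $\mathbb E_1$. Put $w_j=\exp(h+y^0_j+y^1_j)$ and $z=1+w_1+w_2$. Define
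$$\mathcal P(x,q,h)=\frac1{x\rho}\mathbb E_0\log\mathbb E_1z^x-2h+\Pi(x),\tag{2}$$
$$\Pi(x)=\frac\tau2\big[1-2q_1+(1-x)\xi(Q_1)+x\xi(Q_0)\big].$$
Let $\mathcal P_*(\rho,\tau)$ be the minimum of $\mathcal P$ over
$$\min\big(1,\sqrt{3L/\tau}\big)\le x\le1,\qquad q_0,\ 1-q_1,\ r\in[0,1/L],\qquad h\in\mathbb R .$$
Finally, let $S(\rho)=2L-(\rho^{-1}-2)\log(1-2\rho)$. This is the limit of $\ell/d$ at density $\rho$.

**Theorem 2.** *For every $B>0$ there is $\rho_0>0$ such that, in the Common Theorem Setting, if $d\le\rho_0n$ and $0<\tau\le BL$, then*
$$F=d\,\mathcal P_*(\rho,\tau)+o(\ell).$$
*If $\mathbb E|W|^3<\infty$, the error is $O(\ell^{3/4}\log n)$. In particular, if $b$ is fixed and $d/n$ tends to a sufficiently small $\rho>0$, then*
$$\lim_{n\to\infty}\frac F{\log m}=\frac{\mathcal P_*(\rho,2b^2S(\rho))}{S(\rho)} .$$

The minimizer describes the Gibbs distribution.

**Theorem 3.** *Let the weights be Gaussian, and let $n\to\infty$ with $\rho=d/n\le\rho_0$ and $0<\tau<BL$ fixed. Let $(x,q,h)$ be a minimizer of (2). The law of the overlap of two independent Gibbs samples, averaged over the weights, converges to*
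$$x\,\delta_{Q_0}+\frac{1-x}2\big(\delta_{Q_1}+\delta_{\bar Q_1}\big).$$
*There is $C=C(B)$ such that $x=1$ if $\tau\le4L-C$, while $x<1$ and $|x^2\tau-4L|\le C$ if $\tau\ge4L+C$.*

The next result measures the distance from the REM formula.

**Theorem 4.** *Fix $b>0$, $b\ne1$, and let $S=S(\rho)$. As $\rho\to0$,*
$$\mathcal P_*(\rho,2b^2S)=\begin{cases}(1+b^2)S-(4b^2+o(1))L\rho^2,&b<1,\\[2pt]2bS-(\kappa_b+o(1))\,\rho^{1/8}L^{-1/2},&b>1,\end{cases}$$
*where*
$$\kappa_b=\frac{16\,b\,e^{-3/8}}{3\sqrt{2\pi}}\cdot\frac{\Gamma(1-\frac1{4b})\,\Gamma(1-\frac3{4b})}{\Gamma(1-\frac1b)} .$$

Now let $X'$ and $X''$ arise from the same weights by adding two independent arrays of centered i.i.d. noise. The noise has variance $\gamma^2\sigma^2$ and satisfies the same moment condition as the weights. Let $\widehat k_\beta=\sum_cp_\beta(c|X')p_\beta(c|X'')$ be the agreement of the two Gibbs distributions. Since $\widehat k_\beta$ is a ratio of partition functions, Theorem 2 applied to $X'+X''$, $X'$ and $X''$ gives the following.

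**Corollary 5.** *If $d/n\to\rho\in(0,\rho_0)$ and $\tau$ is fixed with $0<(4+2\gamma^2)\tau<B\log(1/\rho)$, then*
$$\frac1d\,\mathbb E\log(m\widehat k_\beta)\to S(\rho)+\mathcal P_*\big(\rho,(4+2\gamma^2)\tau\big)-2\mathcal P_*\big(\rho,(1+\gamma^2)\tau\big).$$

### 2.3. Discussion of the results

First, the conclusion of Theorem 1 holds for every $d=o(n)$ in the Common Theorem Setting. It fails at small positive density.

Second, Conjecture 1 of Buhmann et al. (2018) predicts that correlations only replace $\sigma$ by $\alpha\sigma$ in the REM formula. This is false for the sMBP at small positive density. The first line of Theorem 4 would force $\alpha=1+O(\rho^2)$, which contradicts the second line.

Third, the order of quantifiers matters, because $\rho_0$ depends on $B$. We do not expect a one-step formula to survive as $\widehat\beta\to\infty$ at fixed density.

## 3. Proof of Theorem 2: The One-Step Formula

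In this section the weights are Gaussian. Appendix A removes this assumption.

The letters $a,C$ denote positive constants depending only on $B$. The symbol $o(1)$ refers to $\rho\to0$, uniformly in the other parameters, so $e^{O(d)}=m^{o(1)}$. We choose a small $\epsilon>0$, then a small $\delta\in(0,\epsilon)$, and finally $\rho_0$. The constants $a_0,a_1,C_0$ below do not depend on $\delta$.

We use Gaussian concentration, the Gaussian logarithmic Sobolev inequality, Bennett's inequality and the entropy inequality
$$\mathbb Q'f\le\mathrm{KL}(\mathbb Q'\|\mathbb Q)+\log\mathbb Qe^f.\tag{3}$$
All four can be found in Boucheron et al. (2013).

### 3.1. The variational problem

Write $p_j=w_j/z$, $\widetilde{\mathbb E}f=\mathbb E_1[z^xf]/\mathbb E_1z^x$ and $\Lambda=x^2\tau$. Define
$$\widehat q_0=\rho^{-1}\mathbb E_0(\widetilde{\mathbb E}p_1)^2,\qquad\widehat q_1=\rho^{-1}\mathbb E_0\widetilde{\mathbb E}p_1^2,\qquad\widehat r=\rho^{-1}\mathbb E_0\widetilde{\mathbb E}p_1p_2 .$$
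We distinguish *Case I*, $\tau\le3L$, from *Case II*, $\tau>3L$. In both cases $x\ge a$.

**Lemma 6.** *The minimum is attained, and $\mathcal P_*=2L/x+x\tau/2+O(1)$ at a minimizer. After a change of $(q_1,r,h)$ when $x=1$, every minimizer satisfies*
$$\mathbb E_0\widetilde{\mathbb E}p_1=\rho,\qquad q_0=\widehat q_0=O(\rho),\qquad h=O(L),$$
*together with the following.*

- *In Case I, $x=1$ and $Q_1=I$.*
- *In Case II, $q=\widehat q$, $\ r\le1-q_1\le\rho^{a_0}$ with $a_0\in(0,\frac12]$, and $\mathbb E_0\widetilde{\mathbb E}[z^{1/L}\log^2z]=O(\rho L^2)$. Also $\partial_x\mathcal P\le0$ and $3L\le\Lambda\le4L+O(1)$. If $x<1$, then $\partial_x\mathcal P=0$ and $\Lambda=4L+O(1)$.*

**Proof.** Fix admissible $(x,q)$, and consider those $h$ for which $\bar\rho:=\mathbb Ew_1^x=\exp(xh+\Lambda q_1/2)$ lies in $[\rho/2,2\rho]$. We have $\mathbb E_1w_1^x=\bar\rho\Upsilon$ with $\mathbb E\Upsilon=1$ and $\mathbb E\Upsilon^2=e^{\Lambda q_0}=O(1)$. Also $1\le\mathbb E_1z^x\le1+2\bar\rho\Upsilon$.

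Let $\mathbb E^*$ be the expectation tilted by $w_1^x/\bar\rho$. Since $z^xp_1=w_1^xp_1^{1-x}$,
$$\mathbb E_0\widetilde{\mathbb E}[p_1f]=\bar\rho\,\mathbb E^*[\chi f],\qquad\chi=p_1^{1-x}/\mathbb E_1z^x\in(0,1].\tag{4}$$
In Case II, under $\mathbb E^*$, the Gaussian $x\log w_1$ has mean $\Lambda/2-L+O(1)\ge L/3$, and $x\log w_2$ has negative mean. Both have variance $O(L)$. Hence $\mathbb E^*(1-p_1)=O(\rho^a)$ and $\mathbb E^*|\log p_1|=O(1)$. In both cases $\mathbb E^*(1-\chi)=O(\rho^a)$.

The function $\mathcal P$ is strictly convex in $h$, and $\partial_h\mathcal P=2(\rho^{-1}\mathbb E_0\widetilde{\mathbb E}p_1-1)$. By (4), the optimal $h$ has $\bar\rho=\rho(1+O(\rho^a))$. At this $h$ we get $\mathcal P=2L/x+x\tau/2+O(1)$ and
$$\rho\le\widehat q_0\le\bar\rho^2e^{\Lambda q_0}/\rho,\qquad0<\widehat r\le1-\widehat q_1\le2\,\mathbb E^*(1-p_1).\tag{5}$$
Gaussian integration by parts gives, at the same $h$,
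$$\nabla_q\mathcal P=\tau\big(2x(q_0-\widehat q_0),\ (1-x)(q_1-\widehat q_1),\ (1-x)(r-\widehat r)\big).\tag{6}$$
By (5), $\widehat q_0$ is admissible, and in Case II so is $\widehat q$. A minimizer therefore has $q_0=\widehat q_0$, and it has $q=\widehat q$ if $x<1$.

If $x=1$, then $\mathcal P$ depends on $(q_1,r,h)$ only through $h+\tau q_1/2$. Keeping this quantity fixed, we choose $Q_1=I$ in Case I. In Case II we choose a fixed point of $(q_1,r)\mapsto(\widehat q_1,\widehat r)$, which exists by Brouwer's theorem.

In Case II apply (4) to $f=\log z=\log w_1-\log p_1$, whose second moment is $O(L^2)$. We have $p_1+p_2+z^{-1}=1$ and $\mathbb E[z^{x-1}\log z]\le\mathbb E(z^x-1)/x=O(\rho)$. So $\mathbb E_0\widetilde{\mathbb E}\log z=\rho(\Lambda-2L)/x+O(\rho)$, and
$$\partial_x\mathcal P=\frac{\Lambda-4L}{2x^2}+O(1).$$
This is negative at the lower endpoint $\Lambda=3L$. The claims on $\partial_x\mathcal P$ and $\Lambda$ follow.

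Finally, $z^{x+1/L}\log^2z\le CL^2\sum_j(w_j^x+w_j^{x+3/L})$, and the right side has mean $O(\rho L^2)$. □

From now on $(x,q,h)$ is such a minimizer.

### 3.2. The interpolation and rough bounds

For an overlap matrix $M$ put
$$s=\tfrac12\sum_{j,k}M_{jk},\qquad s'=\tfrac12\max(M_{11}+M_{22},\,M_{12}+M_{21}),\qquad\vartheta=\frac{\xi(M)}{1+\xi(M)} .$$
Then $\xi\le ss'$ and $s'\le s\le1$. So $(1+\xi)(s-2\vartheta)\ge s[(1-s)^2+(2-s)(s-s')]$, which gives
$$2\vartheta\le s-s(1-s')^2/4.\tag{7}$$

**Lemma 7.** *Let $g$ be a centered Gaussian field on $\mathcal C$, with constant variance $v\le2\ell+O(d)$ and covariance at most $v\xi(M)+O(d)$. Put $\varpi(c)=e^{g(c)-v/2}/m$. For every $M$ and $\eta\ge0$,*
$$\mathbb E\sum_{M(c,c')=M}\varpi(c)\varpi(c')\mathbb 1\{g(c),g(c')\le v+\eta\ell\}\le e^{-s\ell+\vartheta(v+2\eta\ell)+O(d)}.\tag{8}$$
*Moreover, $\mathbb E\log\sum_c\varpi(c)\ge-o(\ell)$.*

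**Proof.** The fraction of pairs with overlap $M$ is at most $4^d(2\rho)^{2ds}=e^{-s\ell+O(d)}$. Bound the indicator by $\exp(\vartheta(2v+2\eta\ell-g(c)-g(c')))$ and take the Gaussian expectation. This gives (8).

The sum of $\varpi(c)$ over $\{g(c)\le v\}$ has mean at least $1/2$. By (7) and (8), its second moment is at most $e^{O(d)}$. The Paley–Zygmund inequality gives $\mathbb P(\sum\varpi\ge1/4)\ge e^{-O(d)}$. Gaussian concentration then gives $\mathbb E\log\sum\varpi\ge-O(\sqrt{d\ell})$. □

The field $H(c)=-\beta(R(c)-\mu d^2)$ has covariance $d\tau\xi(M)$. Take independent copies $(y_i^0,y_i^1)_{i\le n}$ of $(y^0,y^1)$, independent of $H$. For $t\in[0,1]$ let $K=K^0+K^1$, where
$$K^0(c)=\sqrt t\,H(c)+\sqrt{1-t}\sum_{i:c_i\ne0}y^0_{i,c_i},\qquad K^1(c)=\sqrt{1-t}\sum_{i:c_i\ne0}y^1_{i,c_i}.$$
We call $(H,(y^0_i))$ the *outer disorder* and write $\omega=(y_i^1)$.

Let $\mathcal B(c)=\{c\}$ in Case I and $\mathcal B(c)=\{c':k(c,c')\le4\epsilon d\}$ in Case II. Define
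$$Z=\sum_{c\in\mathcal C}e^{K(c)},\qquad Z_c=\sum_{c'\in\mathcal B(c)}e^{K(c')},$$
$$\Xi_t(x')=\mathbb E_\omega\sum_ce^{K(c)}Z_c^{x'-1},\qquad\phi(t)=\mathbb E\log\Xi_t(x).$$
Informally, $\Xi_t(x)$ adds up the $x$-th powers of the cluster weights.

Given the outer disorder, a *group* is sampled as follows. First draw $\omega$ and a *root* $c$ with density $e^{K(c)}Z_c^{x-1}/\Xi_t(x)$. Then draw $c',c'',\dots$ independently from the law $G_c\propto e^K$ on $\mathcal B(c)$. The solutions $c,c',c'',\dots$ are the *replicas* of the group.

We write $\mathbb Q$ for the law of independent groups, each with its own $\omega$. Two groups are *linked* if their roots satisfy $s'\ge1-\epsilon$. Put
$$\nu(t)=\mathbb E\,\mathbb Q(\text{groups 1 and 2 are linked}).$$

**Lemma 8.** *For each $t$, outside an event of outer disorder of probability at most $m^{-a}$, we have $|\log\Xi_t|\le C\ell$ on $[0,2]$, and each of the following events has $\mathbb Q$-probability at most $m^{-a_1\delta}$:*

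*(a) $k(c,c')>\delta d$;*

*(b) two roots have $s>\delta$ and, in Case II, their groups are not linked;*

*(c) $Z>2Z_c$, in Case II at $t=0$.*

**Proof.** On $[0,2]$ we have
$$|\log\Xi_t|\le U:=2\ell+\log\mathbb E_\omega e^{2\max|K|},\qquad\mathbb Ee^U\le m^C.\tag{9}$$
This gives the first claim. Let $\mathcal A=\mathbb E\sum_ce^{xK(c)}$.

*Neighbors of a solution.* Consider Case II. Fix $c$, and let $\mathbb E^c$ be the expectation over all the disorder, tilted by $e^{xK(c)}$. Put
$$Y_k=\sum_{c':\,k(c,c')=k}e^{x(K(c')-K(c))}.$$
Assume that $k\le4\epsilon d$ or $t=0$. By (1), each exponent has mean
$$-\Lambda d\big[t(1-\xi(M))+(1-t)Q_1\cdot(I-M)\big]\le-0.97\Lambda k .$$
Its centered part is $g_+-g_-$, where $g_+$ collects the terms of $xK(c')$ that are absent from $xK(c)$, and $g_-$ does the reverse. Both have variance at most $\Lambda k$.

The variable $g_-$ is determined by the labels that $c'$ gives to the $2d$ vertices of $c$, so there are at most $3^{2d}$ such variables. The number of solutions $c'$ is at most $\binom{2d}k\binom{2n}k\le e^{kL+O(d)}$. Bound $e^{-g_-}$ by its maximum, and apply the Cauchy–Schwarz and Jensen inequalities. With $\varsigma=1/50$ and $\Lambda\ge3L$ we get
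$$\mathbb E^cY_k^\varsigma\le e^{O(d)}\exp\big(\varsigma k[L+\Lambda(\tfrac12+\varsigma-0.97)]\big)\le e^{O(d)-kL/200}.\tag{10}$$

*The normalization.* Lemma 7 applies to $g=xK^0$, and $\varpi(c)=\mathbb E_\omega e^{xK(c)}/\mathcal A$. Fix a small $\eta'>0$. By concentration, $\sum\varpi\ge m^{-\eta'}$ outside an event of exponentially small probability in $\ell$. In Case I we have $\Xi_t(x)=\mathcal A\sum\varpi$.

In Case II put $Y=Z_ce^{-K(c)}$, so that $Y^{x\varsigma}\le\sum_{k\le4\epsilon d}Y_k^\varsigma$. By (10) and Markov's inequality, $\mathbb E_\omega\sum_ce^{xK(c)}Y^{x\varsigma}\le\mathcal Am^{\eta'}$ outside another such event. Since $\Xi_t(x)=\mathbb E_\omega\sum_ce^{xK(c)}Y^{x-1}$, Jensen's inequality gives
$$\Xi_t(x)\ge\mathcal Am^{-C\eta'},\tag{11}$$
with $C$ independent of $\eta'$.

*The three events.* The unnormalized weight of a root is at most $e^{xK(c)}$. Given $(\omega,c)$, the probability of (a) is at most $\sum_{\delta d<k\le4\epsilon d}Y_k^\varsigma$. The indicator of (c) is at most $\sum_{k>\delta d}Y_k^\varsigma$. By (10), both events have expected unnormalized weight at most $\mathcal Am^{-\delta/500}$.

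For (b) take $\eta=\epsilon^2/8$. The expected $\varpi$-mass of $\{g>v+\eta\ell\}$ is at most $m^{-\eta^2/5}$. By (7), the right side of (8) is at most $m^{-s\epsilon^2/8+o(1)}$ when $s'<1-\epsilon$. In Case I we have $v\le\frac32\ell+O(d)$, so this bound holds for every $s'$.

Markov's inequality and (11), with $\eta'$ a small multiple of $\delta$, finish the proof. □

### 3.3. Control of the overlaps

Until the end of Section 3.5 we assume
$$\ell^{1/4}\ge2C_1\log n,\tag{12}$$
where $C_1$ is a large constant. Define
$$\psi(t,x')=n\,\mathbb E_0\log\mathbb E_1z^{x'}-2dx'h+t\,dx'\,\Pi(x'),$$
$$e(t)=\partial_{x'}\psi(t,x),\qquad V=\log Z_c-e(t).$$
Note that $\psi(1,x)=xd\,\mathcal P_*$.

The *target* $Q$ of a pair of replicas is $Q_1$ if they belong to the same group, and $Q_0$ otherwise. The *penalty* of the pair is
$$\ell\,|M-Q|^2\,\mathbb 1\{|M-Q|\le5\delta\}.$$
Let $A_1$ be the sum of the penalties of the three pairs among $c,c',c''$. Let $A_0$ be the sum over the nine pairs between such triples in two groups.

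Put $\lambda_t=e^{C_0(1-t)}$, and let $|u|\le\ell^{-1/4}$, with $u=0$ in Case I. Define
$$J_0(t)=\lambda_t^{-1}\mathbb E\log\mathbb Qe^{\lambda_tA_0},\qquad J_1(t,u)=\lambda_t^{-1}\mathbb E\log\mathbb Qe^{\lambda_t(A_1+uV)},$$
and $J(t)=J_0(t)+J_1(t,0)\ge0$.

**Lemma 9.** *For suitable $C_0$, each of $J_0'(t)$, $\partial_tJ_1(t,u)$ and $|\phi'(t)-\partial_t\psi(t,x)|$ is at most $C(J(t)+\ell\nu(t)+1)$.*

**Proof.** *Differentiation.* Fix $p\in\{1,2\}$, an exponent $x'$, and a positive function $f$ of the first three replicas of $p$ groups. Put
$$\mathcal N=\mathbb E_{\omega_1,\dots,\omega_p}\sum f\,e^{\Theta_1+\dots+\Theta_p},\qquad\Theta_j=K(c_j)+K(c_j')+K(c_j'')+(x'-3)\log Z_{c_j}.$$
Here $c_j',c_j''\in\mathcal B(c_j)$, and $\Theta_j$ uses $\omega_j$. Let $\mathbb Q'$ be the law of two independent samples from these weights. They form groups $1,\dots,p$ and $p+1,\dots,2p$, and further replicas are drawn from $G_{c_j}$.

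As a function of the vector $K$, the quantity $\Theta_j$ has gradient
$$\pi_j=\delta_{c_j}+\delta_{c_j'}+\delta_{c_j''}+(x'-3)G_{c_j},$$
a signed measure of mass $x'$. Its Hessian is $(x'-3)(\operatorname{diag}G_{c_j}-G_{c_j}\otimes G_{c_j})$. For a pair with target $Q$, the covariance of $K$ has $t$-derivative
$$d\tau\big(\xi(M)-Q\cdot M\big)=d\tau\big(\xi(M-Q)-\xi(Q)\big).$$
Write $[i,j]=\iint\xi(M-Q_0)\,d\pi_i\,d\pi_j$. Gaussian integration by parts gives
$$\frac{\mathrm d}{\mathrm dt}\mathbb E\log\mathcal N=p\,\partial_t\psi(t,x')+\frac{d\tau}2\,\mathbb E\,\mathbb Q'\Big(\sum_{j\le p}I_j+\sum_{\substack{i,j\le p\\i\ne j}}[i,j]-\sum_{i\le p<j}[i,j]\Big).\tag{13}$$
Here $I_j$ is a linear combination, with bounded coefficients, of the values $\xi(M-Q_1)$ on pairs of different replicas among the first five of group $j$.

To check the first term of (13), consider $\pi_j\otimes\pi_j$ plus the Hessian. The terms pairing a replica with itself have total coefficient $x'$, and the other terms have total coefficient $x'^2-x'$. The terms between groups have total coefficient $-px'^2$. The constants therefore add up to $p\,dx'\Pi(x')$.

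We apply (13) with a fixed $\lambda\in[1,\lambda_0]$ to three choices:

1. $p=1$, $f=1$, $x'=x$. Then $\mathbb E\log\mathcal N=\phi$.
2. $p=2$, $f=e^{\lambda A_0}$, $x'=x$. Put $\Psi=\mathbb E\log\mathcal N-2\phi$.
3. $p=1$, $f=e^{\lambda A_1}$, $x'=x+\lambda u$. Put $\Psi=\mathbb E\log\mathcal N-\phi-\lambda ue(t)$.

At $\lambda=\lambda_t$, the ratio $\Psi/\lambda$ equals $J_0$ in choice 2 and $J_1$ in choice 3. Write $\mathrm{KL}(\mathbb Q'\|\mathbb Q)=2\mathcal K$. Then
$$\partial_\lambda(\Psi/\lambda)=\lambda^{-2}\,\mathbb E\mathcal K.\tag{14}$$

*Rare events stay rare.* Suppose that the outer disorder is as in Lemma 8. By convexity, $\log\Xi_t$ is $C\ell$-Lipschitz near $x$. Also $0\le A_0,A_1\le225\delta^2\ell$. Hence the density of $\mathbb Q'$ has $L^2(\mathbb Q)$-norm at most $m^{450\lambda_0\delta^2+o(1)}$. For small $\delta$, the Cauchy–Schwarz inequality gives
$$\mathbb Q'(\mathcal E)\le m^{-a_1\delta/4}\tag{15}$$
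for each event $\mathcal E$ of Lemma 8, applied to any of the groups and replicas. These events and the exceptional outer disorder contribute $O(1)$ to (13).

*Pairs in one group or in unlinked groups.* Outside those events, such a pair has $|M-Q|\le5\delta$. Then $d\tau|\xi(M-Q)|$ is at most a constant times its penalty, and the constant does not depend on $\delta$ or $\lambda$. Under $\mathbb Q$, the pair has the law of one of the pairs in $A_0$ or $A_1$. By (3) and $\lambda_t\ge1$, its expected penalty under $\mathbb Q'$ is at most $2\,\mathbb E\mathcal K+J(t)$.

*Linked groups.* All overlaps between two linked groups are within $O(\epsilon)$ of $I$ or of $\bar I$. Thus $[i,j]=x'^2+O(\epsilon)\ge0$, and in an upper bound we may drop the linked terms of the last sum in (13).

The middle sum occurs only in choice 2. There $f\ge1$, and $f=1$ when groups 1 and 2 are linked. So this event is no more likely under $\mathbb Q'$ than under $\mathbb Q$, and it contributes at most $C\ell\nu(t)$.

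*Conclusion.* In choice 1 we have $\mathbb Q'=\mathbb Q$, and the linked terms contribute $O(\ell\nu(t))$. This proves the bound on $|\phi'-\partial_t\psi|$.

The function $\partial_t\psi(t,x')=dx'\Pi(x')$ is concave in $x'$, with derivative $e'(t)$ at $x$. So in choices 2 and 3,
$$\partial_t\Psi\le C_0\,\mathbb E\mathcal K+C(J+\ell\nu+1),$$
with $C_0$ independent of $\delta$ and $\lambda$. This defines $C_0$. Since $\lambda_t'=-C_0\lambda_t$, identity (14) cancels the entropy term in the total derivative of $\Psi/\lambda$. □

### 3.4. The starting point

Put $\Delta=\sqrt\ell\log n$.

**Lemma 10.** *Each of $J_0(0)$, $J_1(0,u)$ and $|\phi(0)-\psi(0,x)|$ is at most $C\Delta$.*

**Proof.** *Removing the size constraint.* Let $z_i$ and $p_{ij}$ be the single-site variables at vertex $i$, and put $\widehat Z=e^{-2dh}\prod_iz_i\ge Z$. Define a law $\widehat{\mathbb Q}$ of groups as follows. Draw $\omega$ with density proportional to $\widehat Z^x$. Then draw replicas in $\{0,1,2\}^n$ whose labels are independent, with probabilities $(1/z_i,p_{i1},p_{i2})$. Given $\omega$, a labeling $c\in\mathcal C$ has probability $e^{K(c)}/\widehat Z$.

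Put $D=\mathbb E_\omega\widehat Z^x/\Xi_0(x)$ and $\mathcal L=-\log\widehat{\mathbb Q}(c\in\mathcal C)\ge0$. Then
$$\phi(0)=\psi(0,x)-\mathbb E\log D,\qquad\log D\le\mathcal L,$$
where the inequality uses $Z_c^{x-1}\ge\widehat Z^{x-1}$.

Under $\mathbb E\widehat{\mathbb Q}$, the labels of $c$ are i.i.d. with law $(1-2\rho,\rho,\rho)$. So $\mathbb Ee^{-\mathcal L}\ge(n+1)^{-2}$, and hence $\mathbb P(\mathcal L\le3\log n)\ge n^{-3}$. Write $y_i^0=\sqrt{\tau q_0}\,g_i(1,1)$ with standard Gaussians $g_i$. Then $|\partial_{g_i}\mathcal L|\le2\sqrt{\tau q_0}$, so $|\nabla\mathcal L|^2\le4n\tau q_0=O(\ell)$. Gaussian concentration gives $\mathbb E\mathcal L\le C\Delta$.

*Comparing the two laws.* In Case I, the root has the law $\widehat{\mathbb Q}$ conditioned on $c\in\mathcal C$, and $D=e^{\mathcal L}$.

In Case II, (9) and the Cauchy–Schwarz inequality show that the exceptional outer disorder of Lemma 8 contributes $O(1)$. We discard it. Let $\mathcal T=\{Z\le2Z_c\}$ and $\chi=\widehat Z/Z_c\ge1$. On its support, the law $\mathbb Q$ of $(\omega,c,c',c'')$ has density $D\chi^{3-x}$ with respect to $\widehat{\mathbb Q}$. Moreover,
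$$\mathbb Q(\chi^x\mathbb 1_{\mathcal T})=\frac1{\Xi_0(x)}\,\mathbb E_\omega\Big[\widehat Z^x\sum_c\frac{e^{K(c)}}{Z_c}\mathbb 1_{\mathcal T}\Big]\le2D.\tag{16}$$
Since $\mathbb Q(\mathcal T)\ge1/2$, we get $D\ge1/4$. This proves the claim on $\phi(0)$.

Let $\varrho=\chi^{x/2}\mathbb 1_{\mathcal T}\,\mathrm d\mathbb Q/\mathrm d\widehat{\mathbb Q}$, so that $\varrho\le D\chi^3$. By (16), its norm in $L^{1+x/6}(\widehat{\mathbb Q})$ is at most $2D$. By (15), restricting to $\mathcal T$ loses at most half of each exponential moment in $J_0$ and $J_1$. Also $Z_c^{\lambda_0u}\le\widehat Z^{\lambda_0u}\chi^{x/2}$.

By the Hölder and Jensen inequalities, it now suffices in both cases to show that
$$\log\mathbb E\widehat{\mathbb Q}e^{\lambda'A_0}\le C\Delta,\qquad\log\mathbb E\widehat{\mathbb Q}e^{\lambda'(A_1+u\widehat V)}\le C\Delta.\tag{17}$$
Here $\lambda'=(1+6/x)\lambda_0$ and $\widehat V=\log\widehat Z-e(0)$. We may extend the penalties outside $\mathcal C$ as we wish. In Case I only the first bound is needed, and $A_0$ is nine times the penalty of the two roots.

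*Independent vertices.* Under $\mathbb E\widehat{\mathbb Q}$ the vertices are i.i.d. By Lemma 6, each entry of $d(M-Q)$ agrees on $\mathcal C$ with $\pm(X-\mathbb EX)$, where $X$ is a binomial variable of mean at most $d\rho^{a_0}$. For a diagonal entry within a group, take $X=\#\{i:c_i=j,\ c_i'\ne j\}$. For all other entries take $X=dM_{jk}$.

For $0\le v\le5\delta d$, Bennett's inequality and the concavity of the logarithm give
$$\mathbb P(|X-\mathbb EX|\ge v)\le2\exp\Big(-\frac v2\log\Big(1+\frac v{d\rho^{a_0}}\Big)\Big)\le2\exp\Big(-\frac{a_0Lv^2}{20\,\delta d}\Big).$$
We have $\ell/d^2\le3L/d$. For small $\delta$, Hölder's inequality over the at most 36 entries therefore gives $\mathbb E\widehat{\mathbb Q}e^{2\lambda'A_j}=O(1)$.

Finally, $\widehat V$ is the centered sum of the variables $\log z_i\ge0$. By Lemma 6, $\log\mathbb E\widehat{\mathbb Q}e^{v\widehat V}\le Cv^2dL^2$ for $|v|\le1/L$. By (12) we may take $v=2\lambda'u$, and the bound is then $O(\sqrt\ell L)$. The Cauchy–Schwarz inequality gives (17). □

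Lemmas 9 and 10 and Gronwall's inequality yield
$$J(t),\quad J_1(t,u),\quad|\phi(t)-\psi(t,x)|\ \le\ C\Big(\Delta+\ell\int_0^t\nu\Big).\tag{18}$$

### 3.5. Linked groups are rare

Put $t_*=1-C_1\ell^{-1/4}\log n$.

**Lemma 11.** *If $C_1$ is large, then $\ell\int_0^{t_*}\nu\le1$.*

**Proof.** Case I follows from Lemma 8(b), so consider Case II. By continuity, it suffices to show that $\nu(t)\le1/(2\ell)$ whenever $t\le t_*$ and $\ell\int_0^t\nu\le1$.

Fix the outer disorder and a solution $c_*$. Let $\mathcal S=\{c:k(c,c_*)\le2\epsilon d\}$. Put
$$v_1=\operatorname{Var}K^1(c_*)=2(1-t)d\tau(q_1-q_0),\qquad\zeta=K^1(c_*)/\sqrt{v_1}.$$
Each $K^1(c)$ is a multiple of $\zeta$ plus a variable independent of $\zeta$. If $k(c,c_*)\le6\epsilon d$, the coefficient of $\zeta$ lies between $(1-4\epsilon)\sqrt{v_1}$ and $\sqrt{v_1}$. So for $c\in\mathcal S$,
$$\partial_\zeta\log\big(e^{K(c)}Z_c^{x-1}\big)\ge\zeta_0:=(x-4\epsilon)\sqrt{v_1}.$$
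Under $\mathbb Q(\,\cdot\mid c\in\mathcal S)$, the variable $\zeta$ therefore has a nondecreasing density with respect to $\mathcal N(\zeta_0,1)$. It exceeds $\zeta_0$ with probability at least $1/2$.

For $c\in\mathcal S$ we have $\mathcal S\subseteq\mathcal B(c)$, so $\sum_{c\in\mathcal S}e^{K(c)}/Z_c\le1$. Put $T=(1-t)d\Lambda/2$. Splitting according to the size of $Z_c$ gives
$$\mathbb Q(c\in\mathcal S)\le2\,\mathbb Q(c\in\mathcal S,\ \zeta\ge\zeta_0)\le2\,\mathbb Q\big(Z_c^x>e^{3T/2}\Xi_t(x)\big)+2e^{3T/2-\zeta_0^2/2}.\tag{19}$$
For small $\epsilon$ we have $\zeta_0^2/2\ge1.8\,T$, so the last term is at most $2e^{-0.3T}$.

For the other term, the definition of $\psi$ and Lemma 6 give
$$xe(t)-\psi(t,x)=x^2d\,\partial_x\mathcal P+T\big(\xi(Q_1)-\xi(Q_0)\big)\le T.\tag{20}$$
Take $u=\ell^{-1/4}$, so that $uT\ge C_1\Delta/2$. By (18) and Jensen's inequality, $\mathbb E\log\mathbb Qe^{uV}\le C\Delta$ and $\phi(t)\ge\psi(t,x)-C\Delta$.

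Both $\log\Xi_t(x)$ and $\log\Xi_t(x+u)$ are $C\sqrt\ell$-Lipschitz functions of the standard Gaussians of the outer disorder. So with probability at least $1-e^{-a\log^2n}$,
$$\log\mathbb Qe^{uV}\le C\Delta,\qquad\log\Xi_t(x)\ge\psi(t,x)-C\Delta,$$
where $C$ does not depend on $C_1$. In that case (20) shows that the event $Z_c^x>e^{3T/2}\Xi_t(x)$ implies $V>T/4$. Its $\mathbb Q$-probability is at most $e^{C\Delta-uT/4}\le e^{-\Delta}$.

These bounds are uniform in $c_*$. Taking $c_*=c_1$ and $c_*=\bar c_1$ gives $\nu(t)\le e^{-a\log^2n}+8e^{-\Delta}\le1/(2\ell)$. □

### 3.6. Completion of the proof

Put $\mathcal D=\ell^{3/4}\log n$, and suppose first that (12) holds. Then $(1-t_*)\ell=O(\mathcal D)$, so (18) and Lemma 11 give
$$\phi(1)=xd\,\mathcal P_*+O(\mathcal D),\qquad J(1)=O(\mathcal D).\tag{21}$$
At $t=1$ we have $Z^x\le\Xi_1(x)$, with equality if $x=1$. This proves $F\le d\,\mathcal P_*+O(\mathcal D)$, and it proves the matching lower bound if $x=1$.

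Let $x<1$. Then $\partial_x\mathcal P=0$, so $e(t_*)=d\,\mathcal P_*+O(\mathcal D)$. We work at $t=t_*$. By (18) with $u=-\ell^{-1/4}$ and Jensen's inequality, $\mathbb E\,\mathbb QV\ge-C\mathcal D$. Hence
$$\mathbb E\,\mathbb Q\log Z\ge d\,\mathcal P_*-C\mathcal D .$$
The logarithm of the density of $\omega$ under $\mathbb Q$ is $2\sqrt{v_1}$-Lipschitz in the underlying standard Gaussians. By the logarithmic Sobolev inequality, its relative entropy is at most $2v_1=O(\mathcal D)$. Now (3) and Jensen's inequality give
$$\mathbb E\,\mathbb Q\log Z\le2v_1+\mathbb E\log\mathbb E_\omega Z\le2v_1+(1-t_*)d\tau+\mathbb E\log\sum_ce^{\sqrt{t_*}H(c)}\le F+C\mathcal D .$$
Thus $F=d\,\mathcal P_*+O(\mathcal D)$. If (12) fails, the same estimate is trivial, because both $F$ and $d\,\mathcal P_*$ are $O(\ell)$.

It remains to obtain the error $o(\ell)$ along sequences on which $\mathcal D/\ell$ stays away from zero. On these, $\rho\to0$. Write $d\tau=2b^2\ell$. Lemma 7 with $g=H$ and Jensen's inequality give $F(b)=(1+b^2+o(1))\ell$ for $b\le1$. Convexity in $b$ and the bound $F(b)\le bF(1)$ then give $F(b)=(2b+o(1))\ell$ for $b\ge1$. By Lemma 6, $d\,\mathcal P_*$ has the same asymptotics. Together with Appendix A, this proves Theorem 2. □

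## 4. Proofs of Theorems 3 and 4: Overlaps and Small Density

**Proof of Theorem 3.** The statements about $x$ follow from Lemma 6. We work at $t=1$, and in this proof $o(\cdot)$ refers to $n\to\infty$.

Let $\mathbb G$ be the law of groups whose roots are drawn from the Gibbs distribution. For one group, its density with respect to $\mathbb Q$ is
$$\Xi_1(x)Z_c^{1-x}/Z\le\Xi_1(x)/Z^x .$$
By (21) and Theorem 2, the nonnegative variables $\log(\Xi_1(x)/Z^x)$, $\log\mathbb Qe^{A_0}$ and $\log\mathbb Qe^{A_1}$ have expectation $o(\ell)$. So $\mathbb{E\,G}$ gives vanishing probability to the events (a) and (b) of Lemma 8, and to $\{A_j\ge\eta\ell\}$ for each $\eta>0$.

Consequently, unlinked roots have overlap $Q_0+o(1)$. In Case I, linked roots have vanishing probability, and the proof is complete.

In Case II, the law of $(c_1,c_2)$ restricted to $c_2\in\mathcal B(c_1)$ is dominated by the law of $(c_1,c_1')$. Such pairs therefore have overlap $Q_1+o(1)$. The Gibbs distribution is invariant under $c\mapsto\bar c$. So every limit law of the overlap has the form
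$$\theta\,\delta_{Q_0}+\tfrac12(1-\theta)(\delta_{Q_1}+\delta_{\bar Q_1}).$$

To find $\theta$, note that $F/d$ is convex in $\sqrt\tau$. Its limit $\mathcal P_*$ is touched from above by the differentiable function $\tau\mapsto\mathcal P(x,q,h)$. Hence $\partial_\tau F/d\to\partial_\tau\mathcal P$.

Integration by parts gives $\partial_\tau F/d=\frac12(1-\mathbb{E\,G}\,\xi(M(c_1,c_2)))$. The first term of (2) depends on $(\tau,q)$ only through $\tau q$, and $\nabla_q\mathcal P=0$. Therefore
$$\partial_\tau\mathcal P=\tfrac12\big[1-(1-x)\xi(Q_1)-x\xi(Q_0)\big].$$
Since $\xi(\bar Q_1)=\xi(Q_1)\ne\xi(Q_0)$, we get $\theta=x$. □

**Proof of Theorem 4.** Here $S=2(L+1)+O(\rho)$ and $\tau=2b^2S$.

If $b<1$, Lemma 6 gives $x=1$. At $q_0=0$, a direct computation gives $\min_h\mathcal P=S+\tau/2$. For $q_0=O(\rho)$, (5) gives $\widehat q_0=(1+o(1))\rho$. Integrating (6) from $0$ to the minimizer lowers the value by $(1+o(1))\tau\rho^2$, as claimed.

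If $b>1$, we need only consider $x<1$ with $\Lambda=4L+O(1)$. In the notation of Lemma 6,
$$\mathbb E^*(1-p_1)\le\mathbb E^*w_1^{-x/4}+\mathbb E^*(w_2/w_1)^{x/2}=O(\rho^{1/8}).$$
So $\bar\rho/\rho-1$ and $\widehat q-(0,1,0)$ are $O(\rho^{1/8})$. By (6), replacing the optimal $q$ by $(0,1,0)$ changes $\min_h\mathcal P$ by $O(L\rho^{1/4})$.

At $q=(0,1,0)$ the variables $w_1,w_2$ are independent. Put $\varphi(w)=1+w^x-(1+w)^x$. Then $0\le\varphi\le\min(1,w^x)\le w^{3x/4}$, so $\mathbb E\varphi(w_1)=O(\rho^{9/8})$. Also
$$\big|z^x-(1+w_1)^x-(1+w_2)^x+1\big|\le(w_1w_2)^{x/2},$$
and the right side has mean $O(\rho^2)$. Hence $\mathbb Ez^x=1+2\bar\rho-2\mathbb E\varphi(w_1)+O(\rho^2)$. Substituting in (2) gives
$$\min_{q,h}\mathcal P=2bS+\frac{S(1-bx)^2}x-\frac{2\,\mathbb E\varphi(w_1)}{x\rho}+O(L\rho^{1/4}).\tag{22}$$
The minimizer therefore has $bx=1+O(\rho^{1/16})$.

For such $x$, the Gaussian $x\log w_1$ has mean $-3L-2+o(1)$ and variance $4L+4+o(1)$. Dominated convergence gives
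$$\mathbb E\varphi(w_1)\sim\frac{e^{-3/8}\rho^{9/8}}{\sqrt{8\pi L}}\int_{\mathbb R}\varphi(e^{v/x})e^{-3v/4}\,\mathrm dv .$$
Now use
$$\varphi(w)=\frac x{\Gamma(1-x)}\int_0^\infty(1-e^{-y})(1-e^{-wy})y^{-1-x}\,\mathrm dy$$
and integrate first in $v$. The integral equals $\frac{16}3\Gamma(1-\frac x4)\Gamma(1-\frac{3x}4)/\Gamma(1-x)$. Inserting this in (22), both at the minimizer and at $x=1/b$, completes the proof. □

## 5. Remarks and Future Work

The proof needs small density to produce the overlap gap of Lemma 8 and the strong concentration of Lemma 10. We have not tried to estimate $\rho_0$. Our results do not cover densities up to $1/2$, or the ground state at fixed density. By analogy with the predictions of Erba et al. (2024), we expect further steps of replica symmetry breaking there.

The error exponent $3/4$ comes from the use of Gaussian concentration in Lemma 11, and we do not expect it to be sharp.

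## Appendix A. General Weights

We use Lindeberg's method with the edges replaced in random order, an idea also used by El Cheairi and Gamarnik (2022).

**Lemma 12.** *Under the assumptions of Theorem 2, replacing the weights by Gaussians with the same mean and variance changes $F$ by $o(\ell)$. If $\mathbb E|W|^3<\infty$, the change is $O(\sqrt\ell L)$.*

**Proof.** Put $X=(\mu-W)/\sigma$ and $\theta=\beta\sigma=\sqrt{\tau/d}\to0$. Independently for each edge, let the standardized weight be a copy of $X$ with probability $t$, and a standard Gaussian $g$ otherwise. The derivative of the free energy in $t$ is
$$\sum_e\mathbb E[f_e(X)-f_e(g)],\qquad f_e(y)=\log(1-\pi_e+\pi_ee^{\theta y}).$$
Here $\pi_e$ is the Gibbs probability that the edge $e$ is cut when its standardized weight is set to zero. The variables $X$ and $g$ are independent of $\pi_e$.

The actual Gibbs probabilities of the edges add up to $d^2$. Each is at least $\pi_e/2$ when the standardized weight of $e$ lies in $[-2,2]$. This event has probability at least $3/4$ and is independent of $\pi_e$. Thus $\sum_e\mathbb E\pi_e\le3d^2$.

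For $j=2,3$ we have $|f_e^{(j)}(y)|\le\theta^j\pi_ee^{\theta y_+}$. So $f_e$ differs from its second-order Taylor polynomial at zero by at most
$$\pi_ee^{\theta y_+}\min(\theta^2y^2,\theta^3|y|^3).$$
The polynomial has the same mean at $X$ and at $g$. By dominated convergence, the derivative in $t$ is $o(d^2\theta^2)=o(\ell)$, uniformly in $t$. With a finite third moment it is $O(d^2\theta^3)=O(\sqrt\ell L)$. □

## References

Bhamidi, S., Dey, P. S., Nobel, A. B., 2017. Energy landscape for large average submatrix detection problems in Gaussian random matrices. Probability Theory and Related Fields 168, 919–983.

Boucheron, S., Lugosi, G., Massart, P., 2013. Concentration Inequalities. Oxford University Press.

Buhmann, J. M., 2010. Information theoretic model validation for clustering. In: International Symposium on Information Theory, pp. 1398–1402.

Buhmann, J. M., Dumazert, J., Gronskiy, A., Szpankowski, W., 2018. Posterior agreement for large parameter-rich optimization problems. Theoretical Computer Science 745, 1–22.

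Chen, H.-B., Issa, V., Mourrat, J.-C., 2025. Free energy of non-convex multi-species spin glasses with centered Ising spins. Preprint.

Derrida, B., 1981. Random-energy model: An exactly solvable model of disordered systems. Physical Review B 24, 2613–2626.

El Cheairi, H., Gamarnik, D., 2022. Densest subgraphs of a dense Erdős–Rényi graph. Asymptotics, landscape and universality. arXiv:2212.03925.

Erba, V., Krzakala, F., Pérez Ortiz, R., Zdeborová, L., 2024. Statistical mechanics of the maximum-average submatrix problem. Journal of Statistical Mechanics. arXiv:2303.05237.

Gamarnik, D., Jagannath, A., Sen, S., 2021. The overlap gap property in principal submatrix recovery. Probability Theory and Related Fields 181, 757–814.

Guerra, F., 2003. Broken replica symmetry bounds in the mean field spin glass model. Communications in Mathematical Physics 233, 1–12.

Guerra, F., Toninelli, F. L., 2002. Quadratic replica coupling in the Sherrington–Kirkpatrick mean field spin glass model. Journal of Mathematical Physics 43, 3704–3716.

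Monasson, R., 1995. Structural glass transition and the entropy of the metastable states. Physical Review Letters 75, 2847–2850.

Mourrat, J.-C., 2021. Nonconvex interactions in mean-field spin glass models. Probability and Mathematical Physics 2, 281–339.

Stojnic, M., 2026. RDT based upper bounds on the largest average submatrix values. arXiv:2609.18312.

Talagrand, M., 2000. Rigorous low-temperature results for the mean field p-spins interaction model. Probability Theory and Related Fields 117, 303–360.

Talagrand, M., 2006. The Parisi formula. Annals of Mathematics 163, 221–263.

Talagrand, M., 2011. Mean Field Models for Spin Glasses, Volume I. Springer.
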